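# A Square-Root Lower Bound for Following the Smoothing Path of a Monotone LCP under Random Sign Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear complementarity problem (LCP) of order $n$ gives rise to $2^n$ problems when the signs of complementary pairs are changed. Averaging over these signs is the classical way to obtain polynomial bounds for pivoting methods. We show that it does not remove the factor $\sqrt n$ from the cost of following the Chen–Harker–Kanzow–Smale smoothing path, which is the central path. For each large $n$ we give an explicit LCP with a symmetric positive definite matrix such that, for all but a vanishing fraction of the sign changes, reducing the gap from $1/2$ by a factor $2^L$, $1\le L\le\sqrt n$, requires: (i) $\Omega(\sqrt nL)$ polynomial arcs of fixed degree in any two-sided interior neighborhood of fixed width; (ii) $\Omega(\sqrt nL/\ln n)$ line segments in any non-interior neighborhood of fixed relative width; and (iii) $\Omega(\sqrt nL)$ primal-dual Newton steps in any fixed one-sided wide neighborhood, if the method starts near the path and $L\le\sqrt n/(\ln n)^2$. Bounds (i) and (iii) match the worst-case upper bound for short-step methods. They also hold for almost all bounded cells of an explicit hyperplane arrangement in general position, with an explicit linear objective. In addition, we prove that the supremum of the sign-averaged total curvature over all $P_0$-LCPs of order $n$ is $\pi(n-1)/2$.

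**Keywords** Linear complementarity problem, smoothing path, path-following method, sign-invariant model, lower bound.

## 1 Introduction

Smoothing Newton methods go back to Smale [17], Chen and Harker [5], and Kanzow [11]. Burke and Xu [4] analyzed them through neighborhoods of the smoothing path. Huang, Qi, and Sun [10] gave a method for the $P_0$- and monotone LCP that solves one linear system per iteration and converges rapidly near a suitably regular solution. A local rate does not say how many steps are spent before it takes effect. For monotone problems, interior path following halves the gap in $O(\sqrt n)$ steps [12], and Dai, Diao, Liu, and Zhang [6] recently proved a polynomial bound for a smoothing method in symmetric cone programming. Observed iteration counts, however, grow much more slowly than $\sqrt n$.

For pivoting methods, a similar discrepancy was addressed by the *sign-invariant model*, in which the magnitudes of the data are arbitrary and the directions of the inequalities are random. Under nondegeneracy assumptions, Todd [18] and Adler and Megiddo [1] proved that the lexicographic Lemke method takes a quadratic expected number of pivots. Dedieu, Malajovich, and Shub [7] carried the model over to the central path of linear programming. They showed that its total curvature, averaged over the bounded cells of an arrangement, is at most linear in the dimension; see also [8]. In the worst case the curvature is exponential [2]. From a different and nonrigorous probabilistic assumption, Mizuno, Todd, and Ye [14] anticipated $O(n^{1/4})$ steps per halving for a predictor-corrector method and $O(\log n)$ steps for methods with wide neighborhoods. It is natural to ask whether sign invariance can justify any such improvement on $\sqrt n$.

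The known lower bounds do not decide this question. Todd and Ye [19] obtained $\Omega(n^{1/3})$ for a broad class of long-step methods. Deza, Nematollahi, and Terlaky [9] reached $\sqrt n$, up to logarithms, for methods that follow the path closely. Both results concern one orientation of the inequalities. In particular, [9] uses many redundant inequalities that must point the same way.

We consider the LCP

$$(x,s)\ge0,\qquad s=Mx+q,\qquad x^Ts=0,\tag{1.1}$$

and answer the question in the negative. We construct one positive definite instance of each large order with the following properties, where $L\le\sqrt n$ is the number of halvings of the gap, starting from $1/2$.

- For all but a fraction $e^{-\Omega(\sqrt nL)}$ of the signs, a trajectory in a two-sided neighborhood of fixed width needs $\Omega(\sqrt nL)$ arcs of fixed degree. A non-interior trajectory in a neighborhood of fixed relative width needs $\Omega(\sqrt nL/\ln n)$ segments. The search directions are arbitrary.
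- For all but a fraction $n^{-2}$ of the signs, a long-step primal-dual Newton method started near the path needs $\Omega(\sqrt nL)$ iterations, provided $L\le\sqrt n/(\ln n)^2$. The centering parameters and step sizes are arbitrary, as long as the iterates stay in a fixed one-sided neighborhood.

We know of no earlier bound of order $\sqrt n$ in this model. The idea is to let the variables be the values of a polynomial on a geometric grid. Each sign change traps one root between two grid points. Whatever the signs are, the trapped roots cross their intervals one after another.

The results concern a constructed sign-invariant distribution, and say nothing about Gaussian data. They also do not cover methods controlled only by an unscaled residual, such as the algorithm of [10]; see Remark 4.1.

Section 2 describes the model and determines the largest average curvature. Section 3 gives the construction. Section 4 treats arbitrary trajectories, Section 5 treats long steps and linear programs, and Section 6 concludes.

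We write $e$ for the vector of ones and $\circ$ for the componentwise product. A pair $w=(x,s)$ is *strictly feasible* if $x,s>0$ and it satisfies the linear equation of the problem at hand. For such a pair,

$$\omega:=x\circ s,\qquad g:=x^Ts,\qquad \tau:=g/n .$$

For positive vectors, $\varrho(x,x'):=\max_{i,j}\ln\dfr{x_ix_j'}{x_i'x_j}$ is Hilbert's projective distance. It satisfies the triangle inequality and is additive along line segments [13]. From Section 3 on, $n$ is sufficiently large in terms of the fixed parameters of each statement. Constants depend only on those parameters, and $L$ is an integer.

## 2 Smoothing Paths under Sign Changes

For $\mu>0$, let $\Phi(\mu,x,s)$ have the components

$$x_j+s_j-\sqrt{(x_j-s_j)^2+4\mu^2}.$$

Then $\Phi=0$ if and only if $x,s>0$ and $x\circ s=\mu^2e$. The solutions $(x(\mu),s(\mu))$ of this equation together with $s=Mx+q$ form the *smoothing path*. It exists for all $\mu>0$ when $M$ is positive definite [11].

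For $\sigma\in\{\pm1\}^n$, let $\Sigma:=\operatorname{diag}(\sigma)$, and let LCP$(\sigma)$ be (1.1) with the data $(\Sigma M\Sigma,\Sigma q)$. This operation preserves principal minors and positive definiteness. Probabilities refer to a uniformly distributed $\sigma$ unless stated otherwise.

We use two neighborhoods of the path of LCP$(\sigma)$. The first is

$$\mathcal N(\Gamma):=\{w\text{ strictly feasible}:\ \tau/\Gamma\le\omega_j\le\Gamma\tau\text{ for all }j\},\qquad\Gamma\ge1 .$$

It contains every weighted central path whose weights lie within a factor $\Gamma$ of their mean.

For the second, let $x$ and $s$ have any signs, and put $\hat x:=x-\Phi/2$ and $\hat s:=s-\Phi/2$. These vectors are positive, and $\hat x\circ\hat s=\mu^2e$. Define

$$\mathcal S(K):=\{(\mu,x,s):\ \mu>0,\ x(\mu)/K\le\hat x\le Kx(\mu)\},\qquad K\ge1 .$$

The equation $x\circ s=\mu^2e$ does not see $\sigma$. After reflection, all $2^n$ paths therefore solve the same polynomial system. The next theorem shows how much this restricts their average shape. The proof of the upper bound follows the method of [7].

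**Theorem 2.1** *Let all principal minors of $M$ be nonnegative. Let $\kappa(\sigma)$ be the total curvature of $x(\mu)$ for LCP$(\sigma)$, summed over the intervals on which the path exists. Then $\mathbb E\,\kappa(\sigma)\le\pi(n-1)/2$. This constant is best possible.*

**Proof.** Put $J(y):=\operatorname{diag}(My+q)+\operatorname{diag}(y)M$. Adding a positive diagonal matrix to $M$ gives a nonsingular matrix. It follows that, for $\tau>0$, the equation $y\circ(My+q)=\tau e$ has at most one solution $y^\sigma(\tau)$ in each orthant, and that $J$ is nonsingular there. The curve $y^\sigma(\tau)=\Sigma x(\sqrt\tau)$ is analytic, and its derivative is $J^{-1}e\ne0$.

By Crofton's formula on the sphere, $\kappa(\sigma)/\pi$ is the mean number of zeros of $v^TJ^{-1}e$ on this curve, for a random unit vector $v$. For almost every $v$, all these zeros are isolated. By the inverse function theorem, each of them gives an isolated complex solution of

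$$y_1(My+q)_1=\dots=y_n(My+q)_n,\qquad v^T\operatorname{adj}(J(y))\,e=0 .$$

Different pairs $(\sigma,\tau)$ give different solutions. Bézout's theorem allows at most $2^{n-1}(n-1)$ of them, which proves the bound.

For sharpness, take $M=\operatorname{diag}(\varepsilon^j/4)$ and $q_j=\varepsilon^{-j/2}$. For every $\sigma$,

$$|dy^\sigma_j/d\tau|=(\varepsilon^{-j}+\varepsilon^j\tau)^{-1/2}.$$

As $\varepsilon\downarrow0$, the tangent at $\tau=\varepsilon^{-2i}$ approaches the $i$th coordinate axis. Hence $\liminf\kappa(\sigma)\ge\pi(n-1)/2$. $\square$

## 3 A Positive Definite LCP

Set

$$h:=1/\lceil\sqrt n\,\rceil,\qquad a_j:=(1+h)^{j-n}\quad(1\le j\le n),\qquad B:=2^{n^2},\qquad R:=B^5 .$$

Then $1/(2\sqrt n)\le h\le1/\sqrt n$, $e^{-\sqrt n}\le a_1<\dots<a_n=1$, and $a_{j+1}-a_j=ha_j\ge2^{1-n}$. Let $A$ be the Vandermonde matrix with entries $A_{ji}=(a_j/R)^i$, $0\le i\le n-1$, and define

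$$M:=R(AA^T)^{-1},\qquad q:=-RA^{-T}e.\tag{3.1}$$

The matrix $M$ is symmetric positive definite. The data are rational and have bit length polynomial in $n$.

With a strictly feasible point of LCP$(\sigma)$ we associate

$$u:=A^{-1}\Sigma x,\qquad P(t):=\sum_{i=0}^{n-1}u_i(t/R)^i,\qquad F(t):=\sum_{l=1}^n\frac{\omega_l}{t-a_l}.$$

The definition of $u$ and the linear equation of LCP$(\sigma)$ read

$$P(a_j)=\sigma_jx_j,\qquad\sum_j\sigma_js_ja_j^i=R^{i+1}(u_i-1)\quad(0\le i\le n-1).\tag{3.2}$$

Let $Z:=\{j:\sigma_j\ne\sigma_{j+1}\}$ and $d:=|Z|$. In this section we assume $1\le d\le n-2$.

**Lemma 3.1** *Let $w$ be strictly feasible with $g\le n$. For each $j\in Z$, the polynomial $P$ has exactly one root $t_j$ in $(a_j,a_{j+1})$. Moreover:*

*(i) $P(t)=U(t)\prod_{j\in Z}(t-t_j)$, where $1/5\le U(a_j)/U(a_{j+1})\le5$ for $2\le j\le n-2$;*

*(ii) $|F(t_j)-1|\le2^{-n}$ for all $j\in Z$;*

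*(iii) $0\le(x-x')^T(s-s')\le2^{-n}$ for every strictly feasible $w'$ with gap at most $n$;*

*(iv) $x_j\le2^{-n}$ for all $j$.*

**Proof.** By (3.2), $g=Ru^T(u-e)$. Thus $\|u\|\le\sqrt n+1$, and in particular $|u_i|\le n$ and $|u_i-1|\le n$. Put $\varepsilon:=B^2/R=B^{-3}$ and $p_i:=u_iR^{-i}$.

Let $T$ be the monic polynomial whose roots are the midpoints of the intervals $(a_j,a_{j+1})$, $j\in Z$. The numbers $\sigma_jT(a_j)$ have a common sign and modulus at least $1/B$. The moduli of the coefficients of $T$ sum to at most $2^d$. So (3.2) gives $\|s\|_1/B\le2^dnR^{d+1}$, and hence $\|s\|_1\le B^2R^{d+1}$. Using (3.2) again,

$$|u_i-1|\le\varepsilon\qquad(i>d).\tag{3.3}$$

Since $P$ changes sign on $(a_j,a_{j+1})$ for $j\in Z$, we may choose a root $t_j$ there. Let $U=\sum U_it^i$ be the quotient in (i). Polynomial division gives

$$U_i=\sum_{l\ge d+i}p_lH_{l-d-i},$$

where $H_k$ is the complete homogeneous symmetric polynomial of degree $k$ in the chosen roots. Here $H_0=1$ and $0\le H_k\le2^n$. Therefore

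$$|U_i-p_{d+i}|\le BR^{-d-i-1},\qquad|U_i|\le2nR^{-d-i}.\tag{3.4}$$

Multiplying back, we obtain $|p_i|\le BR^{-d}$ for all $i$. This proves (iv), and also

$$|u_i|\le\varepsilon\qquad(i<d).\tag{3.5}$$

By (3.3) and (3.4), $R^{d+1}U'(t)\in[2/3,4/3]$ on $[0,1]$. All values $U(a_j)$ have the sign $\sigma_n$, so $U$ has no zero in $[a_1,a_n]$. The roots $t_j$ are therefore unique. For $2\le j\le n-2$, both $|U(a_j)|$ and $|U(a_{j+1})|$ are at least $\frac23R^{-d-1}ha_{j-1}$, and they differ by at most $\frac43R^{-d-1}ha_j$. This proves (i).

Fix $j\in Z$ and write $Q(t):=P(t)/(t-t_j)=\sum Q_it^i$. Since $Q_i=\sum_{l>i}p_lt_j^{l-i-1}$, we have $|R^{i+1}Q_i-u_{i+1}|\le2n/R$. By (3.2),

$$-F(t_j)=\sum_l\sigma_ls_lQ(a_l)=\sum_{i=0}^{n-2}(u_i-1)u_{i+1}+E_0,\qquad|E_0|\le2n^3/R .$$

We apply (3.3) and (3.5) to the last sum. Up to an error $n\varepsilon$ in each term, the term $i=d-1$ is $-u_d$, the term $i=d$ is $u_d-1$, and the other terms vanish. These values add up to $-1$, and (ii) follows.

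Finally, $g=Ru^T(u-e)$, (3.3), and (3.5) give $|u_d(u_d-1)|\le2n^2\varepsilon$. So $u_d$ lies within $4n^2\varepsilon$ of $0$ or of $1$. The strictly feasible points with $g\le n$ form a convex set, so the same alternative holds for all of them. Consequently

$$(x-x')^T(s-s')=R\|u-u'\|^2\le64n^5\varepsilon^2R=64n^5/B,$$

which proves (iii). $\square$

Part (ii) is a perturbed form of the classical secular equation. Its significance here is that the equation does not involve $\sigma$. For $j\in Z$, put

$$\theta_j:=\frac{t_j-a_j}{a_{j+1}-a_j},\qquad o_j:=\frac{\theta_j}{1-\theta_j}.$$

Let $I$ be the set of *isolated* sign changes, that is, of indices $j\in Z$ with $2\le j\le n-2$ and $j\pm1\notin Z$.

**Lemma 3.2** *If $w$ and $w'$ are strictly feasible with gaps at most $n$, then for all $j\in I$,*

$$|\ln(o_j/o_j')|\le\varrho(x,x')+\ln150 .$$

**Proof.** Let $G(t):=\ln|(a_j-t)/(a_{j+1}-t)|$. By Lemma 3.1(i),

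$$\ln\frac{x_j}{x_{j+1}}=\ln o_j+\sum_{l\in Z\setminus\{j\}}G(t_l)+\ln\frac{U(a_j)}{U(a_{j+1})}.$$

The function $G$ is monotone on $(-\infty,a_{j-1}]$ and on $[a_{j+2},\infty)$, with variations at most $\ln3$ and $\ln2$. The roots $t_l$ and $t_l'$ lie in the same grid interval. Since $j$ is isolated, these intervals are disjoint subsets of the two half-lines. Hence the sum changes by at most $\ln6$ from $w$ to $w'$. The last term changes by at most $\ln25$. $\square$

The next lemma locates the roots and shows that few of them can be in transit at once. Write $m_j:=\sum_{l\le j}\omega_l$.

**Lemma 3.3** *Fix $\Gamma\ge1$ and $\eta\in(0,1/2]$. There are constants $C$ and $D$ such that the following holds for every $w\in\mathcal N(\Gamma)$ with $2^{-2\sqrt n}\le g\le n$. Put $E:=Cg\ln n/\sqrt n$.*

*(i) Let $j\in Z$. If $\theta_j\ge\eta$, then $a_j\le m_j+E$. If $\theta_j\le1-\eta$, then $m_j\le a_{j+1}+E$.*

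*(ii) At most $D$ indices $j\in Z$ with $j\ge n/2$ satisfy $\eta\le\theta_j\le1-\eta$.*

**Proof.** Let $t=a_j+\theta ha_j$ with $\theta\in[\eta,1-\eta]$. Then

$$t-a_l\ge(j-l+\eta)ha_l\quad(l\le j),\qquad a_l-t\ge(l-j-1+\eta)ha_j\quad(l>j).\tag{3.6}$$

We also have $t\le2a_j$ and

$$tF(t)-m_j=\sum_{l\le j}\frac{\omega_la_l}{t-a_l}-\sum_{l>j}\frac{\omega_lt}{a_l-t}.$$

Together these give

$$|tF(t)-m_j|\le4\Gamma\tau\sqrt n\,(\eta^{-1}+1+\ln n).$$

The function $F$ decreases on $(a_j,a_{j+1})$. If $\theta_j\ge\eta$, take $\theta=\eta$; then $F(t)\ge1-2^{-n}$ by Lemma 3.1(ii). If $\theta_j\le1-\eta$, take $\theta=1-\eta$; then $F(t)\le1+2^{-n}$. This proves (i).

Now let $j<j'$ be two indices as in (ii), with $\nu:=j'-j\ge2$. Put $t:=t_j$ and $t':=t_{j'}$. We split the sum

$$F(t)-F(t')=\sum_l\omega_l\Big(\frac1{t-a_l}-\frac1{t'-a_l}\Big)$$

into three parts. The terms with $l>j'$ are positive. For $l\le j$, the expression in parentheses is at least $(1-t/t')/t$. Since $t'/t\ge1+\nu h/2$ and $\nu\le n$,

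$$1-\frac t{t'}\ge\frac1{1+4\sqrt n/\nu}\ge\frac15\sqrt{\frac\nu n}.$$

There are at least $n/2$ such terms, so they contribute at least $\tau\sqrt{n\nu}/(10\Gamma t)$. By (3.6), the terms with $j<l\le j'$ have total modulus at most $8\Gamma\tau\sqrt n(\eta^{-1}+1+\ln\nu)/t$. Lemma 3.1(ii) now gives

$$2^{1-n}\ge\frac{\tau\sqrt n}t\Big[\frac{\sqrt\nu}{10\Gamma}-8\Gamma(\eta^{-1}+1+\ln\nu)\Big].$$

Choose an integer $D\ge2$ such that the bracket is at least $1$ for all $\nu\ge D$. Since $t\le1$ and $\tau>2^{1-n}$, we conclude that $\nu<D$. $\square$

## 4 Lower Bounds for Interior and Non-Interior Trajectories

For $1\le i\le\sqrt n/60$, let

$$J_i:=\{j:\ 0.6\cdot2^{-i}\le a_j\le0.8\cdot2^{-i}\}.$$

These sets are disjoint intervals of integers. From $1/(4\sqrt n)\le\ln(1+h)\le1/\sqrt n$ we get

$$|J_i|\ge\sqrt n/4,\qquad n-j\le6i\sqrt n\quad(j\in J_i).\tag{4.1}$$

**Lemma 4.1** *Fix $\Gamma\ge1$ and $\Lambda>0$. There is a constant $D$ with the following property. Let $1\le d\le n-2$ and $1\le i\le\sqrt n/(60\Gamma)$. Suppose that $w^0,\dots,w^N\in\mathcal N(\Gamma)$ have gaps in $[2^{-i-1},2^{-i}]$, that the first gap is $2^{-i}$ and the last is $2^{-i-1}$, and that $\varrho(x^k,x^{k+1})\le\Lambda$ for all $k$. Then $N\ge|I\cap J_i|/D$.*

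**Proof.** Let $\eta:=1/(1+150e^\Lambda)$ and $j\in I\cap J_i$. At $w^0$, (4.1) gives $m_j\ge g-(n-j)\Gamma\tau\ge0.9g$, while $a_j\le0.8g$. So $\theta_j>1/2$ by Lemma 3.3(i). At $w^N$ we have $m_j\le g$ and $a_j\ge1.2g$, so $\theta_j<1/2$.

Assign $j$ to the first $k$ for which $\theta_j\le1/2$ at $w^k$. By Lemma 3.2, $\theta_j\ge\eta$ at this point. By Lemma 3.3(ii), at most $D$ indices are assigned to each $k\in\{1,\dots,N\}$. $\square$

**Lemma 4.2** *Let $1\le L'\le\sqrt n/60$ be an integer. With probability at least $1-\exp(-\sqrt nL'/1664)$, we have $1\le d\le n-2$ and*

$$\sum_{i=1}^{L'}|I\cap J_i|\ge\sqrt nL'/208.\tag{4.2}$$

**Proof.** The events $j\in Z$ are independent, each with probability $1/2$. By (4.1), the sets $J_i$ contain $T\ge\sqrt nL'/13$ disjoint triples of consecutive indices. The middle index of each triple belongs to $I$ with probability $1/8$, independently. By Hoeffding's inequality, at least $T/16$ of them do, except with probability $e^{-T/128}$. Finally, $I\ne\emptyset$ implies $1\le d\le n-2$. $\square$

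**Theorem 4.1** *Fix $\Gamma\ge1$ and an integer $r\ge1$. There is $c>0$ such that, for large $n$ and $1\le L\le\sqrt n$, the data (3.1) have the following property with probability at least $1-e^{-c\sqrt nL}$. If a continuous curve in $\mathcal N(\Gamma)$ consists of $N$ polynomial arcs of degree at most $r$, and leads from $g\ge1/2$ to $g\le2^{-L-1}$, then*

$$N\ge c\sqrt n\,L .$$

**Proof.** Let $L':=\min\{L,\lfloor\sqrt n/(60\Gamma)\rfloor\}$. Then $L'\ge L/(120\Gamma)$. Assume the event of Lemma 4.2.

For $1\le i\le L'$, take the part of the curve from the last time that $g=2^{-i}$ to the next time that $g=2^{-i-1}$. On this part, $2^{-i-1}\le g\le2^{-i}$. The parts do not overlap, so together they consist of at most $N+L'$ subarcs.

There is a constant $C_r$ such that

$$\max|f_1|\cdot\max|f_2|\le C_r\max|f_1f_2|$$

for polynomials of degree at most $r$ on any compact interval. This follows by normalizing the interval and both polynomials and using compactness. For two points $w,w'$ of the same subarc, we apply it to the $j$th coordinates of $x$ and $s$:

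$$\frac{x_j}{x_j'}=\frac{x_js_j'}{\omega_j'}\le2C_r\Gamma^2 .$$

So the endpoints of the subarcs in each part satisfy Lemma 4.1 with $\Lambda=2\ln(2C_r\Gamma^2)$. By (4.2), $N+L'\ge\sqrt nL'/(208D)$, and the assertion follows. $\square$

The theorem also applies to any sequence in $\mathcal N(\Gamma)$ in which each coordinate changes by at most a fixed factor $K$ per step. Indeed, the polygon through such a sequence lies in $\mathcal N(\Gamma K^4)$.

**Theorem 4.2** *Fix $K\ge1$. There is $c>0$ such that, for large $n$ and $1\le L\le\sqrt n$, the data (3.1) have the following property with probability at least $1-e^{-c\sqrt nL}$. Every polygonal curve in $\mathcal S(K)$ that leads from $n\mu^2\ge1/2$ to $n\mu^2\le2^{-L-1}$ has at least $c\sqrt nL/\ln n$ segments.*

**Proof.** Take $L'$ and the event of Lemma 4.2 as in the preceding proof, with $\Gamma=1$. Let $2^{-L-1}\le n\mu^2\le1/2$. Lemma 3.1(iv) and $x(\mu)\circ s(\mu)=\mu^2e$ give $x(\mu)\le s(\mu)/(2K^2)$. At a point of $\mathcal S(K)$, the vector $y:=s-x=\hat s-\hat x$ therefore satisfies

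$$s(\mu)/(2K)\le y\le Ks(\mu).$$

In particular, $y>0$ and $\varrho(y,s(\mu))\le\chi:=\ln(2K^2)$.

Fix $i\le L'$ and consider the path for $2^{-i-1}\le n\mu^2\le2^{-i}$. For two of its points, monotonicity gives $x^Ts'+x'^Ts\le g+g'$. As in [20], this implies $x_j/x_j'\le3n$. Hence

$$\varrho(s,s')=\varrho(x,x')\le2\ln(3n).\tag{4.3}$$

Mark the point with $n\mu^2=2^{-i}$. As $\mu$ decreases, mark a new point whenever the distance from the last mark reaches $\Lambda:=2\chi+1$. Lemma 4.1, applied to the marks followed by the lower endpoint, shows that there are at least $|I\cap J_i|/D$ marks.

Now take the vectors $y$ at the first times at which the polygon reaches the marked values of $\mu$. Consecutive vectors have distance at least $1$. By (4.3), any two have distance at most $2\ln(3n)+2\chi$. Since $\varrho$ is additive along segments, one segment contains at most $1+2\ln(3n)+2\chi$ of them. The time intervals belonging to different $i$ do not overlap. If the polygon has $N$ segments, (4.2) therefore gives

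$$(N+L')\,(1+2\ln(3n)+2\chi)\ge\sqrt nL'/(208D).\qquad\square$$

**Remark 4.1** Some restriction on the neighborhood is necessary. For a solution $(x^*,s^*)$, one has $\|\Phi(\mu,x^*,s^*)\|_\infty\le2\mu$ for all $\mu>0$. So the neighborhood $\|\Phi\|_\infty\le\beta\mu$ with $\beta\ge2$ contains a ray ending at the solution, and no bound of the above kind holds for it.

## 5 Lower Bounds for Long Steps and for Linear Programs

Long-step methods bound the products $\omega_j$ only from below. The following scheme includes the wide-neighborhood methods of [14].

**Algorithm 5.1** *(A Long-Step Newton Scheme)*

**Step 0** Fix $\beta\in(0,1)$. Take $w\in\mathcal N(1/\beta)$ with $g=1/2$.

**Step 1** Choose any $\gamma\in[0,1]$. Compute the direction $\Delta w$ that preserves the linear equations and satisfies

$$s\circ\Delta x+x\circ\Delta s=\gamma\tau e-\omega .$$

**Step 2** Choose any $\alpha\in[0,1]$ for which $w^+:=w+\alpha\Delta w$ is strictly feasible and $\omega^+\ge\beta\tau^+e$.

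**Step 3** Replace $w$ by $w^+$ and return to Step 1.

Put $\Gamma:=22/\beta$ and $K_0:=3/\beta$. For one iteration, write

$$\rho:=\alpha(1-\gamma),\qquad v_j:=\omega_j/\tau,\qquad\xi_j:=\alpha\Delta x_j/x_j,\qquad\zeta_j:=\alpha\Delta s_j/s_j .$$

The Newton equation gives

$$\xi_j+\zeta_j=\alpha(\gamma/v_j-1),\qquad g^+=(1-\rho)g+(x^+-x)^T(s^+-s).\tag{5.1}$$

The numbers $1+\xi_j$ and $1+\zeta_j$ are positive, and their sum is at most $2+1/\beta$. Thus

$$0<1+\xi_j\le K_0,\qquad0<1+\zeta_j\le K_0.\tag{5.2}$$

Let $\ell:=\lceil90\ln n\rceil$. Call $\sigma$ *regular* if every $\ell$ consecutive indices in $\{2,\dots,n-2\}$ include an element of $I$. Using disjoint triples as before, we see that $\sigma$ fails to be regular with probability at most $n(7/8)^{\lfloor\ell/3\rfloor}\le2n^{-3}$.

**Lemma 5.1** *There is $C_1=C_1(\beta)$ with the following property. Let $\sigma$ be regular and $L\le\sqrt n/(\ln n)^2$. If an iteration for the data (3.1) starts at $w\in\mathcal N(\Gamma)$ with $2^{-L-1}\le g\le0.6$ and uses $\gamma<1/2$, then $\alpha\le C_1\ln n/\sqrt n$.*

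**Proof.** Put $E_1:=g\ln n/\sqrt n$. By regularity, there are $j_-,j_+\in I$ with $a_{j_-}\in[g/4,g/2]$ and $a_{j_+}\in[1.2g,1.5g]$. Since $n-j_-\le4\sqrt n(L+3)\le n/(10\Gamma)$, we have $m_j\ge0.9g$ for all $j\ge j_-$. Lemma 3.3(i) then gives $\theta_{j_-}>1/2>\theta_{j_+}$.

So there are consecutive elements $j<j'$ of $I\cap[j_-,j_+]$ with $\theta_j\ge1/2>\theta_{j'}$. They satisfy $j'-j\le\ell$. Lemma 3.3(i) yields

$$m_j\le m_{j'}\le a_{j'+1}+O(E_1)\le a_j+O(E_1).\tag{5.3}$$

Let $\lambda:=\beta^2/2$ and $\tilde w:=w+\lambda\alpha\Delta w$. By (5.2), each coordinate of $\tilde w$ is between $1/2$ and $K_0$ times the corresponding coordinate of $w$. Hence $\tilde w\in\mathcal N(4K_0^2\Gamma)$, and Lemma 3.2 bounds $\tilde\theta_j$ below by a positive constant. Lemma 3.3(i), applied at $\tilde w$, gives

$$\tilde m_j\ge a_j-O(E_1).\tag{5.4}$$

On the other hand, $\xi_l\zeta_l\le(\xi_l+\zeta_l)^2/4\le\alpha^2/(4\beta^2)$ by (5.1). Therefore

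$$\tilde m_j-m_j=\lambda\alpha(j\gamma\tau-m_j)+\lambda^2\sum_{l\le j}\omega_l\xi_l\zeta_l\le-0.4\lambda\alpha g+\frac{\lambda\alpha g}8\le-\frac{\lambda\alpha g}4 .$$

Comparison with (5.3) and (5.4) shows that $\alpha g=O(E_1)$. $\square$

**Theorem 5.1** *Fix $\beta\in(0,1)$. There is $c>0$ such that, for large $n$ and $1\le L\le\sqrt n/(\ln n)^2$, the data (3.1) have the following property with probability at least $1-n^{-2}$. Every run of Algorithm 5.1 needs at least $c\sqrt nL$ iterations to reach $g\le2^{-L-1}$.*

**Proof.** Assume that $\sigma$ is regular, and let $N$ be the first index at which the target is reached. We may take $C_1\ge1$. If $N>N_0:=n/(2C_1^2\ln^2n)$, the assertion holds because $\sqrt nL\le n/\ln^2n$. So let $N\le N_0$. We prove by induction that, for $k\le N$,

$$g_k\le\tfrac12+k2^{-n},\qquad\max_jv_j^k\le\frac{11}\beta\exp\Big(\frac{kC_1^2\ln^2n}n\Big).\tag{5.5}$$

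This is true for $k=0$. Suppose it holds for some $k<N$. Then $w^k\in\mathcal N(\Gamma)$ and $2^{-L-1}<g_k\le0.6$. The first inequality for $k+1$ follows from (5.1), (5.2), and Lemma 3.1(iii).

We have $\rho\le1/2$. This is clear if $\gamma\ge1/2$, and it follows from Lemma 5.1 otherwise. By (5.1) and the inequality of arithmetic and geometric means,

$$v_j^+\le\frac{v_j}{1-\rho}\Big(1-\frac\alpha2+\frac{\alpha\gamma}{2v_j}\Big)^2 .$$

There are three cases.

- If $v_j\le4$, then $v_j^+\le2v_j+2+1/(2v_j)\le11/\beta$.
- If $v_j>4$ and $\gamma\ge1/2$, then $v_j^+\le v_j(1-3\alpha/8)^2/(1-\alpha/2)\le v_j$.
- If $v_j>4$ and $\gamma<1/2$, then $v_j^+\le v_j(1-\rho/2)^2/(1-\rho)\le v_j(1+\alpha^2)$, and Lemma 5.1 bounds $\alpha$.

This proves (5.5).

Thus all iterates up to $w^N$ lie in $\mathcal N(\Gamma)$. In each step,

$$(1+\xi_j)(1+\zeta_j)=\omega_j^+/\omega_j\ge\beta/(2\Gamma).$$

Together with (5.2), this shows that every coordinate changes by at most the factor $K:=2\Gamma K_0/\beta$. The polygon through the iterates therefore lies in $\mathcal N(\Gamma K^4)$, and Theorem 4.1 applies with $r=1$. The two exceptional probabilities sum to at most $n^{-2}$. $\square$

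We finish with the model of [7]. Let $d:=\lfloor n/2\rfloor$, and identify $p\in\Re^d$ with the monic polynomial $P(t)=t^d+\sum_{i<d}p_it^i$. The $n$ hyperplanes $P(a_j)=0$ are in general position: any $d$ of them meet in one point, and no $d+1$ meet. For each bounded cell, with sign vector $\sigma$, consider

$$\min\ -p_{d-1}\quad\text{subject to}\quad x_j:=\sigma_jP(a_j)\ge0\quad(1\le j\le n).\tag{5.6}$$

Let $s$ be the vector of dual variables. Strict feasibility now refers to the primal and dual linear equations of (5.6).

**Theorem 5.2** *For a uniformly chosen bounded cell, Theorems 4.1 and 5.1 hold for (5.6), with their exceptional probabilities multiplied by $n$.*

**Proof.** Each $d$-subset $Z$ of $\{1,\dots,n-1\}$ determines a bounded cell, consisting of the polynomials with one root in each interval $(a_j,a_{j+1})$, $j\in Z$. An arrangement in general position has $\binom{n-1}d$ bounded cells [3], so there are no others.

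Dual feasibility says that $\sum_l\sigma_ls_lQ(a_l)=-1$ for every monic $Q$ of degree $d-1$. Taking $Q=P/(t-t_j)$ gives $F(t_j)=1$. Hence Lemma 3.1(i) and (ii) hold with $U\equiv1$. Part (iii) holds because primal and dual directions are orthogonal. The proofs of Theorems 4.1 and 5.1 use only these three properties of the instance.

Their exceptional events depend only on $Z$. The present distribution of $Z$ is the earlier one conditioned on $|Z|=d$. This is a most likely value among the $n$ possible values of $|Z|$, so the condition has probability at least $1/n$. $\square$

## 6 Conclusions

Averaging over signs makes the total curvature of the smoothing path linear in $n$ for every $P_0$-LCP. It does not improve the order of the number of path-following steps for positive definite LCPs or for linear programs in general position. For up to $\sqrt n$ halvings of the gap, arcs of fixed degree in a two-sided neighborhood of fixed width can need order $\sqrt n$ steps per halving, which is what the short-step method guarantees. Long-step Newton methods started near the path obey the same lower bound for up to $\sqrt n/(\ln n)^2$ halvings. Sign invariance alone therefore cannot justify the counts anticipated in [14].

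Three questions remain open here: whether the logarithm in Theorem 4.2 can be removed, how the average cost grows when $L$ is much larger than $\sqrt n$, and what the average cost is for residual-controlled methods such as that of [10].
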